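\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{Uncomputability of Remote and Distributed Lossy Source Coding with Two Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With one encoder, the rate-distortion function and the strong converse exponent of remote lossy source coding are finite-dimensional optimizations. We show that no such theory exists for two encoders. No algorithm that is given a finite memoryless source, with the alphabets as part of the input, can approximate the minimum sum rate of the two-encoder CEO problem within any fixed number of bits. The same holds for the Berger--Tung problem, even for sources of full support and $\{0,1\}$-valued distortion measures. Hence neither problem has a general single-letter solution with computable cardinality bounds. Moreover, no computable lower bound on the strong converse exponent of the CEO problem is always positive below the minimum sum rate. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
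\end{abstract}

\section{Introduction}
Suppose that a receiver must reconstruct a discrete memoryless source (DMS) $X^n$ from a compressed description of a noisy observation $Y^n$. Dobrushin and Tsybakov \cite{DT} reduced this remote problem to ordinary lossy coding of $Y^n$, which gives a single-letter rate-distortion function. Wu and Joudeh \cite{WJ} recently found an equally explicit formula for the strong converse exponent, and proved that it is positive at every rate below the rate-distortion function. Exact exponents are also known for lossless coding with a helper \cite{TW}, Wyner--Ziv coding \cite{Wat} and the information bottleneck \cite{WJ2}.

Much less is known when two observations are encoded separately. The remote version is the CEO problem \cite{YI,BZV}. The version in which each observation is reconstructed under its own distortion measure is the Berger--Tung problem \cite{Ber,Tung}, the lossy counterpart of Slepian--Wolf coding \cite{SW}. Its rate region has been sought since the 1970s. The solved cases include one lossless reconstruction \cite{BY}, quadratic Gaussian sources \cite{WTV} and logarithmic loss \cite{CW}, and a general outer bound is given in \cite{WA}. The Berger--Tung inner bound has been improved by linear codes in the remote case \cite{KM}, by common components \cite{WKA}, and by quantizers of finite blocklength \cite{SP}. These results leave open whether some other single-letter formula is exact. Such a formula is expected, at the least, to make the rate computable \cite{Kor}.

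In this work, we prove that the minimum sum rate is uncomputable in both problems. From a Turing machine we construct a source and a number $r$, such that sum rate $r$ suffices if the machine halts and any prescribed number of additional bits is needed if it does not. This excludes all single-letter formulas with computable cardinality bounds at once. It also shows that the two conclusions of \cite{WJ}, a computable exponent and its positivity below the optimal rate, cannot both extend to two encoders. The alphabets in our construction grow with the machine, so the result says nothing about alphabets of a fixed size.

Uncomputability is known for channels with memory \cite{EP} and has recently been reported for Gaussian networks \cite{Gauss}. Undecidability is known for network coding and for entropic representability \cite{Li,KY}. We know of no published result of this kind for the CEO or Berger--Tung problems. The difficulty is that there are only two encoders and one receiver, so the computation cannot be written into the network. We instead design a source for which every nearly optimal code arranges its time indices into a graph, and the rate tests the local structure of that graph. We then invoke the undecidability theorem behind the refutation of the Aldous--Lyons conjecture \cite{BCLV,BCV}.

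Several ingredients are borrowed. That functions of few symbols best preserve correlation goes back to Witsenhausen \cite{Wit} and is central to \cite{SP}. Lemma~\ref{lem:fkn} is a large-alphabet variant of the Friedgut--Kalai--Naor theorem \cite{FKN}. Our entropy bounds adapt the acyclic subgraph bound of index coding \cite{BBJK} and the random ordering proof of the Caro--Wei bound \cite{AS}.

Logarithms are to base $2$, and $[n]\triangleq\{1,\dots,n\}$. The index $k\in\{1,2\}$ refers to an encoder, and $i,j\in[n]$ refer to times. Sums of binary vectors are taken over $\F_2$, and $\one\{\cdot\}$ denotes an indicator. All source and reconstruction alphabets are finite.

\section{Problem Setup and Main Results}
Consider a DMS $(X^n,Y_1^n,Y_2^n)$ with pmf $P_{XY_1Y_2}$. Helper $k$ observes $Y_k^n$ and sends an index $M_k=f_k(Y_k^n)$ that takes at most $2^{nR_k}$ values. The receiver maps $(M_1,M_2)$ to a reconstruction $\hat X^n$. The sum rate is $R=R_1+R_2$. For a distortion measure $d$, we write $\bar d$ for its average over the $n$ letters.

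In the \emph{remote problem}, $R_{\mathrm r}(\Delta)$ is the infimum of $R$ over all blocklengths and all codes with
\[
\E[\bar d(X^n,\hat X^n)]\le\Delta .
\]
In the \emph{distributed problem} of Berger and Tung, the reconstruction is a pair $(\hat X_1^n,\hat X_2^n)$, and $R_{\mathrm d}(\Delta)$ is the infimum of $R$ subject to
\[
\E[\bar d_k(Y_k^n,\hat X_k^n)]\le\Delta,\qquad k=1,2 .
\]
For the remote problem, let $p_{\mathrm c}(n,R,\Delta)$ be the largest value of $\P\{\bar d(X^n,\hat X^n)\le\Delta\}$ at sum rate $R$. The strong converse exponent is
\[
E(R,\Delta)\triangleq\liminf_{n\to\infty}-\frac1n\log p_{\mathrm c}(n,R,\Delta).
\]
An \emph{instance} lists the alphabets, the pmf, the distortion measures and $\Delta$, with all numbers rational.

\subsection{Main Results}
\begin{theorem}\label{thm:main}
There is an algorithm that, given a Turing machine $\mathsf M$ and an integer $\Gamma\ge1$, outputs a rational pmf $P_{XY_1Y_2}$, $\{0,1\}$-valued distortion measures $d,d_1,d_2$, a rational $\Delta>0$ and an integer $r$ with the following properties. The observations are conditionally independent given $X$, the pmf $P_{Y_1Y_2}$ has full support, and $R_{\mathrm r}(\Delta)$ and $R_{\mathrm d}(\Delta)$ are finite. Moreover:
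\begin{enumerate}
\item If $\mathsf M$ halts, then $R_{\mathrm r}(\Delta)\le r$, $R_{\mathrm d}(\Delta)\le r$ and $E(r,\Delta)=0$.
\item If $\mathsf M$ does not halt, then $R_{\mathrm r}(\Delta)\ge r+\Gamma$ and $R_{\mathrm d}(\Delta)\ge r+\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
The source is built in Section~\ref{sec:source}. The two claims are proved in Sections~\ref{sec:ach} and~\ref{sec:con}.
\end{proof}

By a \emph{bounded formula} we mean an algorithm that assigns to each instance the minimum of finitely many programs of the following kind. A computable continuous function is minimized over the pmfs on an explicitly given finite set, subject to finitely many weak inequalities between such functions. This covers the usual single-letter expressions with Markov constraints and computable cardinality bounds. It also covers their $n$-letter versions, for any $n$ computable from the instance.

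\begin{corollary}\label{cor:rate}
In each of the two problems, no algorithm approximates the minimum sum rate of every instance within a fixed additive constant. No algorithm lists lower bounds that converge to it for every instance, and no bounded formula equals it for every instance.
\end{corollary}
\begin{proof}
An approximation within $c$ would decide halting, by taking $\Gamma>2c$. Convergent lower bounds would eventually exceed $r$ exactly when $\mathsf M$ does not halt. Running $\mathsf M$ in parallel would then decide halting. Finally, if a bounded formula exceeds $r$, then at every pmf either the objective exceeds $r$ or a constraint is strictly violated. By compactness, a sufficiently fine grid certifies this, and the same argument applies.
\end{proof}

The next corollary concerns the extension of \cite[Theorem 1 and Proposition 1]{WJ} to two helpers.

\begin{corollary}\label{cor:exp}
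There is no computable real-valued function $\underline E$ of the remote instance and a rational rate $R$ such that $\underline E\le E(R,\Delta)$ always holds and $\underline E>0$ whenever $R<R_{\mathrm r}(\Delta)$.
\end{corollary}
\begin{proof}
At $R=r$, such a function would be positive exactly when $\mathsf M$ does not halt. Positivity of a computable number can be certified in finite time.
\end{proof}

\subsection{Subgroup Tests}
A \emph{test} consists of a finite set $\Sigma$ of generators, a nonempty finite set $\mathcal K$ of words in the generators and their inverses, and a family $\mathcal D$ of subsets of $\mathcal K$. An \emph{action} assigns to the generators permutations of a common nonempty finite set. Words act by composition from right to left. A point is \emph{accepted} if the set of words in $\mathcal K$ that fix it belongs to $\mathcal D$, and is \emph{rejected} otherwise.

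\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick \cite{BCLV}; Bowen, Chapman and Vidick \cite{BCV}]\label{thm:al}
There is an algorithm that maps a Turing machine $\mathsf M$ to a test and a rational $\gamma>0$ with the following property. If $\mathsf M$ halts, then some action has all its points accepted. Otherwise, every action has at least a fraction $\gamma$ of its points rejected.
\end{theorem}

This is the composition of the reduction from halting to tailored games in \cite{BCV} with the reduction from these games to subgroup tests in \cite{BCLV}. A test there draws one of finitely many checks at random. Imposing all the checks at once gives the form above and preserves both conclusions.

\section{Source Construction}\label{sec:source}
Fix a test, and discard the generators that occur in no word of $\mathcal K$. From now on, the constants in $O(\cdot)$ depend only on the test and are computable from it. We first define a game in which the helpers pay a penalty, and then turn this penalty into rate.

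\subsection{Labels}
Introduce letters $\mathsf t$, $\mathsf x_s$ for $s\in\Sigma$, and $\mathsf y_w$ for $w\in\mathcal K$. Let $w^\circ$ be obtained from $w$ by substituting $\mathsf t^{-1}\mathsf x_s$ for every generator $s$. Form a list that contains each of the unreduced \emph{relators}
\begin{equation}\label{eq:relator}
\mathsf y_w^{-1}\,\mathsf t\,w^\circ,\qquad w\in\mathcal K,
\end{equation}
twice, and let $q=2|\mathcal K|$ be the length of the list.

Let $\cC_0$ be the set of all occurrences of letters or their inverses in this list. For $c\in\cC_0$, let $\lambda(c)$ be the signed letter at $c$. Let $c^+$ be the next occurrence to the left, taken cyclically within the same listed relator. Add a new element $\bar c$ for each $c\in\cC_0$, with $\lambda(\bar c)=\lambda(c)^{-1}$ and $\bar{\bar c}=c$. The resulting set $\cC$ is the set of \emph{labels}. Put $g=|\cC_0|$ and $N=|\cC|=2g$. Give the elements of $\cC_0$ distinct weights $g_c\in[g]$, and set $g_{\bar c}=g_c$ and $G=\sum_{c\in\cC}g_c$.

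A nonempty set $F\subseteq\cC$ is \emph{admissible} if it is a union of fibers of $\lambda$ and
\[
\lambda^{-1}(\mathsf t)\subseteq F\quad\Longrightarrow\quad\{w\in\mathcal K:\lambda^{-1}(\mathsf y_w)\subseteq F\}\in\mathcal D .
\]
Since the relators are listed twice, no singleton is admissible.

\subsection{The Game}
For an integer $\ell\ge N$ to be chosen later, put
\begin{equation}\label{eq:param}
\mu=\ell^2,\qquad h=6\mu^2,\qquad \eps=1/h .
\end{equation}
The input $V_k=(U_k,L_k)$ of helper $k$ consists of a \emph{heavy symbol} $U_k(c)\in\F_2^{g_ch}$ for each $c\in\cC$ and a \emph{light symbol} $L_k(c)\in\F_2^{\ell}$ for each $c\in\cC_0$. Let $\cA$ be the vector space of all such tuples.

A hidden state $\Omega\in\{0,*\}\cup\cC$ takes each value other than $0$ with probability $\eps$. The input $V_1$ is uniform and independent of $\Omega$. Each symbol of $V_2$ is either \emph{copied} from the corresponding symbol of $V_1$ or \emph{redrawn} uniformly and independently, as follows.
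\begin{itemize}
\item For $c\in\cC$, the symbol $U_2(c)$ is redrawn if $\Omega\in\{c,*\}$, and is copied otherwise.
\item For $c\in\cC_0$, the symbol $L_2(c^+)$ is copied if $\Omega=\bar c$, and is redrawn otherwise.
\end{itemize}
Thus $V_2$ is also uniform and independent of $\Omega$. Write $W=(\Omega,V_1,V_2)$.

Helper $k$ gives an \emph{answer} $a_k\in\cA$. The components of $a_k+V_k$ are its heavy and light \emph{masks}. Let $F\subseteq\cC$ be the set of labels at which the heavy masks of the two helpers differ. The penalty is the nonnegative integer
\begin{align}
\kappa(W,a_1,a_2)=\frac{\one\{\Omega=*\}}{\eps^2}\Big(&\frac h6\sum_{c\in F}g_c+\mu\,\one\{F\text{ is nonempty and not admissible}\}\nonumber\\
&+\mu\,\one\{F=\{c\}\text{ for some }c\in\cC_0\text{, and the light masks at }c\text{ differ}\}\Big).\label{eq:penalty}
\end{align}
We will compare the sum of answer entropy and expected penalty with
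\begin{equation}\label{eq:r0}
r_0\triangleq\tfrac56hG+\mu N+2\ell(g-q).
\end{equation}

The terms of \eqref{eq:penalty} have the following roles when the game is played on a block. Per bit of a heavy symbol, a constant mask costs $1$ in entropy. If two symbols at different times mask each other, their answers coincide, and the cost is $1/2$ in entropy plus $1/3$ in penalty. Masks that involve more symbols are disturbed too often. The heavy symbols should therefore be paired, and the pairs define a graph on the times. The second term checks which labels lead to the same neighbor. The third term makes the light masks follow the edges, so that the entropy of the light answers counts the relators that close up.

\subsection{The Source}
Let $\Lambda=\max\kappa$, and let $m$ be an integer to be chosen after $\ell$. Each helper has a \emph{table} $T_k$ with one cell for each $(a_1,a_2)\in\cA^2$. A cell has $\Lambda$ slots, and each slot contains a pair $(x_k,z_k)\in\F_2^m\times\F_2$. Given $W$, different slots are independent. In the first $\kappa(W,a_1,a_2)$ slots of cell $(a_1,a_2)$, the tuple $(x_1,z_1,x_2,z_2)$ is uniform. In the other slots, it is uniform subject to
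\begin{equation}\label{eq:link}
z_1+z_2=\langle x_1,x_2\rangle .
\end{equation}
The \emph{row} $T_k[a]$ consists of the cells of $T_k$ whose $k$th index is $a$. It has $b=|\cA|\Lambda(m+1)$ bits. We use three properties of the tables.
\begin{itemize}
\item[(T1)] Each $T_k$ is uniform and independent of $W$, and $I(T_1;T_2|W)\le|\cA|^2\Lambda$.
\item[(T2)] Given $W$, the pair $(T_1[a_1],T_2[a_2])$ is uniform on a set of size $2^{2b-\Lambda+\kappa}$. This set is determined by $a_1$, $a_2$ and $\kappa=\kappa(W,a_1,a_2)$.
\item[(T3)] Given $W^n$, the maximal correlation of $T_1^n$ and $T_2^n$ is at most $2^{-m/2}$ for every $n$.
\end{itemize}
The first two are immediate, since the two rows share exactly one cell. For (T3), the density of \eqref{eq:link} with respect to the uniform pmf is $1+(-1)^{z_1+z_2+\langle x_1,x_2\rangle}$. Orthogonality of the Hadamard matrix gives maximal correlation $2^{-m/2}$. The maximal correlation of independent pairs is the largest of their individual maximal correlations \cite{Wit}, which proves (T3).

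Let $X_k=(V_k,T_k)$ and $X=(X_1,X_2)$. Independently for each $k$, obtain $Y_k$ by replacing $X_k$ with a uniform element of its alphabet with probability $\eta=1/(16b)$.

A reconstruction symbol is a pair $\hat x_k=(a,t)\in\cA\times\F_2^b$. Set $d_k=0$ if row $a$ of the table in the first argument of $d_k$ equals $t$, and $d_k=1$ otherwise. Thus the receiver must reproduce one row of each table, and any row will do. Finally, put
\[
d(x,\hat x)=\max_kd_k(x_k,\hat x_k),\qquad\Delta=\frac1{2b}.
\]
Sending a fixed row of each table shows that both minimum sum rates are finite.

\section{Achievability}\label{sec:ach}
In this section, we assume that some action has all its points accepted. We show that both distortion constraints can be met at sum rate
\begin{equation}\label{eq:r}
r\triangleq2b-\Lambda+r_0+C_1,
\end{equation}
where $C_1=O(1)$ is a positive integer, and that $E(r,\Delta)=0$.

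\subsection{Coding Scheme}
Let the action be on $\mathcal Z$, and identify $[n]$ with $\mathcal Z\times\F_2$. Let each of $\mathsf t$, $\mathsf x_s$ and $\mathsf y_w$ flip the second coordinate, while acting on the first as the identity, $s$ and $w$, respectively. Then every relator acts as the identity. Write $\sigma_c$ for the permutation given by $\lambda(c)$. It has no fixed points, $\sigma_{\bar c}=\sigma_c^{-1}$, and every nonempty set $\{c:\sigma_c(i)=j\}$ is admissible.

Let the answer $A_{k,i}$ have the heavy and light components
\begin{equation}\label{eq:honest}
U_{k,i}(c)+U_{k,\sigma_c(i)}(\bar c),\quad c\in\cC,\qquad\qquad L_{k,i}(c)+L_{k,\sigma_c(i)}(c^+),\quad c\in\cC_0 .
\end{equation}
Define $\Phi_k(X_k^n)=(A_{k,i},T_{k,i}[A_{k,i}])_{i\in[n]}$. Helper $k$ computes $\Phi_k(Y_k^n)$ on each of many blocks of length $n$. The results are sent by Slepian--Wolf coding \cite{SW} and serve as the reconstructions. The error probability tends to zero at any sum rate above $\frac1nH(\Phi_1(Y_1^n),\Phi_2(Y_2^n))$.

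If decoding succeeds, both distortions in the distributed problem are zero. The remote distortion is zero at every time at which neither observation was replaced. Since $2\eta=\Delta/4$, all three distortions are at most $\Delta/2$ with probability tending to one. It remains to bound the entropy.

\subsection{Rate Analysis}
The heavy answers of helper 1 are equal in pairs, so their entropy is at most $nhG/2$. Those of helper 2 are determined by them and by $U_1^n+U_2^n$, where
\[
H(U_1+U_2)\le\log(N+2)+2\eps hG=O(1).
\]
The map $(i,c)\mapsto(\sigma_c(i),c^+)$ has $nq$ cycles, and the light answers of each helper sum to zero on every cycle. Hence
\begin{equation}\label{eq:ansent}
\tfrac1nH(A_1^n,A_2^n)\le\tfrac12hG+2\ell(g-q)+O(1).
\end{equation}

Now consider the penalty $\kappa_i$ at time $i$. The masks depend only on the inputs at the neighbors $\sigma_c(i)$. The event that $\Omega_i=*$ and at least two neighbors have nonzero states contributes $O(\eps h)$ to $\E[\kappa_i]$. The event that $\Omega_i=*$ and a redrawn heavy symbol at a neighbor equals its counterpart contributes $O(h2^{-h})$.

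Otherwise, a nonempty $F$ arises in one of two ways. State $\bar c$ at time $\sigma_c(i)$ gives $F=\{c\}$, with equal light masks at $c$. State $*$ at a neighbor $j$ gives the admissible set $F=\{c:\sigma_c(i)=j\}$. Together with $\Omega_i=*$, each such event has probability at most $\eps^2$, and each label belongs to $F$ in two of them. Therefore,
\begin{equation}\label{eq:anspen}
\E[\kappa_i]\le\tfrac13hG+\mu N+O(1).
\end{equation}
The penalty takes at most $2^{N+1}$ values. Using (T2), \eqref{eq:ansent} and \eqref{eq:anspen}, we obtain
\begin{align*}
H(\Phi_1(X_1^n),\Phi_2(X_2^n))&\le H(A_1^n,A_2^n)+\sum_i\big(H(\kappa_i)+2b-\Lambda+\E[\kappa_i]\big)\\
&\le n\big(2b-\Lambda+r_0+O(1)\big).
\end{align*}
Replacing $X_k^n$ by $Y_k^n$ changes the pair of outputs at time $i$ with probability at most $2(N+1)\eta$. This pair has at most $4b$ bits. By Fano's inequality, the entropy grows by at most $1+8(N+1)\eta b=O(1)$ per letter. This proves \eqref{eq:r}, for all $\ell\ge N$ and $m\ge1$.

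\section{Converse}\label{sec:con}
In this section, we extract an action with few rejected points from any code whose sum rate is close to $r$. There are two obstacles. First, the receiver chooses the rows after seeing both messages, whereas the answers in the game must be chosen separately. We show that a helper who cannot predict the chosen row has to send substantially more than one row. Second, the masks are arbitrary functions of a long block. We show that most heavy masks essentially depend on one symbol, with errors that do not grow with $n$.

A \emph{strategy} consists of a blocklength $n$ and answers $A_k^n$ that are functions of $V_k^n$ and a private seed. The two seeds are independent of each other and of $W^n$. Its \emph{value} is
\begin{equation}\label{eq:val}
\val\triangleq I_{\mathrm H}+I_{\mathrm L}+P_1+P_2+P_3,
\end{equation}
where $P_1,P_2,P_3$ are the contributions of the three terms of \eqref{eq:penalty} to $\frac1n\sum_i\E[\kappa(W_i,A_{1,i},A_{2,i})]$, and
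\[
I_{\mathrm H}\triangleq\frac1{2n}\sum_kI(A_k^n;U_k^n),\qquad I_{\mathrm L}\triangleq\frac1n\sum_kI(A_k^n;L_k^n|U_k^n).
\]

\subsection{From Codes to Strategies}
\begin{lemma}\label{lem:code}
Given $\ell$, one can compute $m$ such that the following holds. If a code meets the distortion constraint of either problem and has sum rate $R\le2b+r_0+\ell$, then some strategy has $\val\le R-(2b-\Lambda)+10$.
\end{lemma}
\begin{proof}
Regard $M_k$ as a function of $X_k^n$ and of the private noise that produces $Y_k^n$. In either problem,
\begin{equation}\label{eq:dist}
\E[\bar d_k(X_k^n,\hat X_k^n)]\le\Delta+\eta\le1/b .
\end{equation}
Let $\hat A_{k,i}$ be the row index in $\hat X_{k,i}$, and write $\hat A^n=(\hat A_1^n,\hat A_2^n)$.

We use the following consequence of data processing. Let $Z,T,J$ be random variables, and let the sets $\mathcal B(z,u)$ satisfy $\P\{T\in\mathcal B(z,u)\mid J=u\}\le2^{-\nu(z,u)}$. Then
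\begin{equation}\label{eq:dp}
I(Z;T|J)\ge\E\big[\nu(Z,J)\one\{T\in\mathcal B(Z,J)\}\big]-1 .
\end{equation}

Let $T_i=(T_{1,i},T_{2,i})$. These pairs are independent given $W^n$, so
\[
nR\ge I(M_1M_2;W^n)+\sum_iI(M_1M_2;T_i|W^n).
\]
Apply \eqref{eq:dp} to the event that both reconstructed rows at time $i$ are correct. By (T2), we may take $\nu=2b-\Lambda+\kappa\le2b$. With \eqref{eq:dist}, this gives
\begin{equation}\label{eq:ratelb}
R\ge2b-\Lambda+\frac1nI(\hat A^n;V_1^nV_2^n)+\frac1n\sum_i\E[\kappa(W_i,\hat A_{1,i},\hat A_{2,i})]-5 .
\end{equation}

We next make the row indices local. Helper 1 privately draws a copy of $X_2^n$ from its conditional pmf given $X_1^n$, and runs helper 2 on it to obtain $M_2'$. Let $A_1^n$ be the row indices for the first table that the receiver would output from $(M_1,M_2')$. Define $A_2^n$ symmetrically, and put
\[
\theta_k=\frac1n\sum_i\P\{A_{k,i}\ne\hat A_{k,i}\}.
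\]
The simulated reconstruction also satisfies \eqref{eq:dist}. If the true and simulated reconstructions at time $i$ are both correct, they specify $b(1+\one\{A_{1,i}\ne\hat A_{1,i}\})$ bits of $T_{1,i}$. Therefore, by \eqref{eq:dp},
\[
n\big(b(1+\theta_1)-5\big)\le I(M_1M_2M_2';T_1^n)\le nR_1+2nI(X_1;X_2).
\]
The last step holds because $M_2$ and $M_2'$ are conditionally independent given $X_1^n$. Adding the symmetric bound yields
\[
b(\theta_1+\theta_2)\le r_0+\ell+4I(X_1;X_2)+10 .
\]
By (T1), we have $I(X_1;X_2)\le\log((N+2)|\cA|^2)+|\cA|^2\Lambda$, which does not depend on $m$. Since $b\ge m$, we can compute an $m$ that guarantees
\begin{equation}\label{eq:m}
(\theta_1+\theta_2)(\Lambda+\log|\cA|)\le1,\qquad\Lambda|\cA|^22^{-m/2}\le1 .
\end{equation}
Write $A^n=(A_1^n,A_2^n)$. Fano's inequality gives $H(A^n|\hat A^n)\le n(2+(\theta_1+\theta_2)\log|\cA|)$. Hence \eqref{eq:ratelb} holds with $A^n$ in place of $\hat A^n$ and $8$ in place of $5$.

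Since $H(L_1L_2|U_1U_2\Omega)=2g\ell-g\eps\ell$ and $g\eps\ell\le1$, we also have
\begin{align*}
I(A^n;V_1^nV_2^n)&\ge\max_kI(A_k^n;U_k^n)+n(2g\ell-1)-\sum_kH(L_k^n|A_k^nU_k^n)\\
&\ge n(I_{\mathrm H}+I_{\mathrm L}-1).
\end{align*}

Finally, by (T1), the pmf of $A_k^n$ given $W^n$ depends only on $V_k^n$. Using these two channels independently defines a strategy with the same $I_{\mathrm H}$ and $I_{\mathrm L}$. By (T3), this changes each probability $\P\{A_{1,i}=a_1,A_{2,i}=a_2\mid W^n\}$ by at most $2^{-m/2}$. By \eqref{eq:m}, the expected penalty changes by at most $1$.
\end{proof}

\subsection{The Spectrum of a Mask}
Let $Z$ be a finite-valued function of independent variables, and let $f$ be its indicator vector, with entries $\one\{Z=z\}$. The Efron--Stein decomposition \cite[Section 8.3]{OD} writes $f=\sum_Sf_S$, where $S$ ranges over sets of variables. The terms are orthogonal, and the conditional expectation of $f$ given a set $B$ of variables is $\sum_{S\subseteq B}f_S$.

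The \emph{spectrum} $\pi(S)\triangleq\E\|f_S\|^2$ is a pmf. Write $\pi[B]=\sum_{S\subseteq B}\pi(S)$. The largest entry of a pmf is at least its squared norm, so
\begin{equation}\label{eq:guess}
Z\text{ can be guessed from the variables in }B\text{ with success probability at least }\pi[B].
\end{equation}

\begin{lemma}\label{lem:fkn}
If the singletons have total spectral weight $1-\beta$, then one of them has weight at least $1-10\beta$.
\end{lemma}
\begin{proof}
Fix a set $B$ of variables. Let $u$ and $v$ be the conditional expectations of $f$ given $B$ and given its complement. They are independent probability vectors. Put $y=f-u-v$. Its decomposition involves only $\emptyset$ and the sets that meet both $B$ and $B^c$, so $\pi(\emptyset)+\E\|y\|^2\le2\beta$.

For $z\ne Z$, we have $|y(z)|=u(z)+v(z)$. Thus $\|u\|^2\le u(Z)^2+\|y\|^2$, and likewise for $v$. It follows that
\[
\|u\|^2\|v\|^2\le\min\{\|u\|^2,\|v\|^2\}\le u(Z)v(Z)+\|y\|^2\le\langle u,v\rangle+\|y\|^2 .
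\]
Since $\E\langle u,v\rangle=\pi(\emptyset)$, taking expectations gives $\pi[B]\pi[B^c]\le2\beta$. Let $\pi_a$ be the weight of the singleton $\{a\}$. Averaging over a uniformly random $B$ gives $\sum_{a\ne a'}\pi_a\pi_{a'}\le8\beta$. Therefore,
\[
\max_a\pi_a\ge\sum_a\pi_a^2\ge(1-\beta)^2-8\beta\ge1-10\beta.\qedhere
\]
\end{proof}

For a mask of helper $k$, the variables are the symbols of $V_k^n$ and the seed. We identify corresponding variables of the two helpers, and regard the seed as never copied. Consider one mask of each helper, with spectra $\pi_1$ and $\pi_2$. Let $\mathcal E$ be an event determined by $\Omega^n$, and let $\rho(S)$ be the probability, given $\mathcal E$, that all variables in $S$ are copied. Given $\Omega^n$ and the copied variables, the two masks are independent. Hence, by orthogonality and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:agree}
\P\{\text{the masks agree}\mid\mathcal E\}\le\sum_S\rho(S)\sqrt{\pi_1(S)\pi_2(S)}\le\sum_S\rho(S)\frac{\pi_1(S)+\pi_2(S)}2 .
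\end{equation}

\subsection{From Strategies to Actions}
\begin{lemma}\label{lem:rigid}
There is a constant $C_2=O(1)$ such that, for $1\le\xi\le\ell$, any strategy with $\val\le r_0+\xi$ yields an action with at most a fraction $C_2\xi/\ell$ of its points rejected.
\end{lemma}
\begin{proof}
Repeating a strategy independently preserves its value, so assume $n\ge2$. All five terms of \eqref{eq:val} are nonnegative, so
\begin{equation}\label{eq:budget}
I_{\mathrm H}+P_1\le\tfrac56hG+O(\mu).
\end{equation}

A \emph{port} is a pair $p=(i,c)\in[n]\times\cC$, with weight $g_p=g_c$. We identify it with the heavy symbol that it indexes. Let $\pi_{k,p}$ be the spectrum of the heavy mask of helper $k$ at $p$, and put $\pi_p=(\pi_{1,p}+\pi_{2,p})/2$. Let $F_i$ be the set $F$ at time $i$, and define
\[
\alpha_p=\P\{c\in F_i\mid\Omega_i=*\},\qquad\text{so that}\qquad P_1=\frac h{6n\eps}\sum_pg_p\alpha_p .
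\]

Order the ports in any way, and let $B_p$ be the set of ports before $p$. Given the answer, a correct guess of the mask at $p$ determines the heavy symbol at $p$. The chain rule, \eqref{eq:guess} and Fano's inequality therefore give
\begin{equation}\label{eq:order}
I_{\mathrm H}\ge\frac hn\sum_pg_p\,\pi_p[B_p]-N .
\end{equation}

\emph{Step 1: The spectra concentrate on singletons.}
For $p=(i,c)$, call $S$ \emph{proper} if it contains only heavy symbols at times other than $i$. In particular, $\emptyset$ is proper. Let $\tau(S)$ be the number of times that a proper $S$ involves. Put $t(S)=\min\{6,|S|+\tau(S)\}$ for proper $S$, and $t(S)=6$ otherwise.

Apply \eqref{eq:agree} with $\mathcal E=\{\Omega_i=*\}$. At a time other than $i$, any $s\ge1$ given heavy symbols are all copied with probability $1-(s+1)\eps$. Thus $\rho(S)\le\mathrm e^{-\eps t(S)}$ for proper $S$, while $\rho(S)\le\eps$ for improper $S$. In both cases $1-\rho(S)\ge\eps t(S)-18\eps^2$, so
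\begin{equation}\label{eq:P1}
P_1\ge\frac hn\sum_pg_p\sum_S\pi_p(S)\frac{t(S)}6-O(1).
\end{equation}

In \eqref{eq:order}, list the ports time by time, with the times in uniformly random order. A proper $S$ lies in $B_p$ with probability $1/(\tau(S)+1)$. After averaging and adding \eqref{eq:P1}, the coefficient of $\frac hng_p\pi_p(S)$ is at least
\[
\frac{\one\{S\text{ is proper}\}}{\tau(S)+1}+\frac{t(S)}6 ,
\]
where the first term is read as $0$ for improper $S$. This equals $5/6$ for a proper singleton, and is at least $1$ for every other set. Indeed, it is $1$ for empty or improper $S$. For the remaining proper sets, it is at least $\frac12+\frac36$ if $\tau(S)=1$, at least $\frac13+\frac46$ if $\tau(S)=2$, and at least $\frac66$ if $\tau(S)\ge3$.

Let $1-\beta_p$ be the total weight of the proper singletons under $\pi_p$. We conclude that
\begin{equation}\label{eq:heavy}
I_{\mathrm H}+P_1\ge\frac56hG+\frac h{6n}\sum_pg_p\beta_p-O(1).
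\end{equation}
By \eqref{eq:budget}, this gives $\sum_p\beta_p=O(n/\mu)$. Also, $P_1=O(h)$ gives $\sum_p\alpha_p=O(n\eps)$. With $\delta_p=\alpha_p+\beta_p$ and $\delta_i=\sum_c\delta_{(i,c)}$, we have
\begin{equation}\label{eq:delta}
\sum_i\delta_i=O(n/\mu).
\end{equation}

\emph{Step 2: Each port has a partner.}
We claim that for each $p=(i,c)$ there is a port $\varphi(p)$, at a time other than $i$, such that:
\begin{itemize}
\item[(a)] $\pi_p(\{\varphi(p)\})\ge1-O(\delta_p)$.
\item[(b)] Given any value of $\Omega^n$, the following holds with probability $1-O(\delta_p)$: we have $c\in F_i$ if and only if the symbol $\varphi(p)$ is redrawn.
\end{itemize}
If $\delta_p>1/200$, any choice works with suitable absolute constants. Otherwise, Lemma~\ref{lem:fkn} gives each $\pi_{k,p}$ a singleton of weight at least $1-20\beta_p\ge0.9$, which must be proper. If the two singletons were different, \eqref{eq:agree} would give $1-\alpha_p\le2\sqrt{0.1}$, which is false. Let $\varphi(p)$ be their common element. This proves (a).

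By \eqref{eq:guess}, the mask of helper $k$ equals a function $\psi_k$ of its symbol at $\varphi(p)$, except with probability $O(\delta_p)$. This remains true given $\Omega^n$, because $(V_k^n,A_k^n)$ is independent of $\Omega^n$ for each $k$.

Let $u,u'$ be independent uniform values of this symbol. Given $\Omega_i=*$, the symbol is copied with probability at least $1/2$, so
\[
\P\{\psi_1(u)\ne\psi_2(u)\}\le2\alpha_p+O(\delta_p)=O(\delta_p).
\]
On independent inputs, the two masks would agree with probability at most $\pi_p(\emptyset)\le\beta_p$. Hence $\P\{\psi_1(u)=\psi_2(u')\}=O(\delta_p)$. These two bounds prove (b).

\emph{Step 3: Most partners are mutual.}
The map $\varphi$ has no fixed points. Let $\mathcal R$ contain one port of least weight from each of its cycles. The ports can be ordered so that $\varphi(p)$ precedes $p$ for all $p\notin\mathcal R$. By \eqref{eq:order}, (a) and \eqref{eq:delta},
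\[
I_{\mathrm H}\ge hG-\frac hn\sum_{p\in\mathcal R}g_p-O(\mu).
\]
Moreover, \eqref{eq:P1} and \eqref{eq:delta} give $P_1\ge hG/3-O(\mu)$. Comparing with \eqref{eq:budget}, we find
\begin{equation}\label{eq:cycles}
\frac12\sum_pg_p-\sum_{p\in\mathcal R}g_p=O(n/\mu).
\end{equation}
A port on no cycle contributes at least $1/2$ to the left side. A cycle of length $s\ge3$ contributes at least $(s-2)/2\ge s/6$. A cycle of length two contributes zero if its weights are equal, and at least $1/2$ otherwise.

Call a time \emph{regular} if all its ports lie on cycles of length two with equal weights. By \eqref{eq:cycles}, all but $O(n/\mu)$ times are regular. At a regular time $i$, the partners $\varphi(i,c)$ are distinct, and $\varphi(i,c)$ has label $c$ or $\bar c$.

\emph{Step 4: The local checks pass.}
Fix a regular time $i$. Its \emph{neighbors} are the times of its $N$ partners. The \emph{class} of a neighbor $j$ is the set of labels $c$ such that $\varphi(i,c)$ is at time $j$.

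For a neighbor $j$ and a state $\omega\ne0$, let $\mathcal E_i(j,\omega)$ be the event that $\Omega_i=*$, $\Omega_j=\omega$, and all other neighbors have state $0$. These events are disjoint, and each has probability $\eps^2(1-O(\eps))$. By (b), the following statements hold with probability $1-O(\delta_i)$ given $\mathcal E_i(j,\omega)$. If $(j,\omega)=\varphi(i,c)$, then $F_i=\{c\}$. If $\omega=*$, then $F_i$ is the class of $j$.

For $c\in\cC_0$, let $\zeta_{i,c}$ be the probability, given $\mathcal E_i(\varphi(i,c))$, that the light masks at $(i,c)$ differ. Let $Q$ be the sum of all these $\zeta_{i,c}$, plus the number of regular times with an inadmissible class. Since singletons are inadmissible, summing over the regular times and using \eqref{eq:delta} gives
\[
P_2+P_3\ge\mu N+\frac\mu nQ-O(1).
\]
Together with \eqref{eq:heavy} and $\val\le r_0+\xi$, this yields
\begin{equation}\label{eq:light}
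\frac\mu nQ+I_{\mathrm L}\le2\ell(g-q)+O(\xi).
\end{equation}
In particular, $Q=O(n/\ell)$.

\emph{Step 5: Most relators close up.}
Define a partial map $\chi$ on the indices $[n]\times\cC_0$ of the light symbols by
\[
\chi(i,c)=(j,c^+)\quad\text{if $i$ is regular and }\varphi(i,c)=(j,\bar c).
\]
Let $i$ be regular and $c\in\cC_0$. Given $\mathcal E_i(\varphi(i,c))$, every light symbol other than $\chi(i,c)$ is copied with probability at most $\eps$. If $\chi(i,c)$ is undefined, this holds for all light symbols.

By \eqref{eq:agree}, the sets that contain such a symbol or the seed have weight at most $4\zeta_{i,c}$ in the spectrum of each light mask at $(i,c)$. By \eqref{eq:guess}, the mask of helper $k$ can therefore be guessed with error probability at most $4\zeta_{i,c}$ from $U_k^n$ and, when defined, its light symbol at $\chi(i,c)$.

Let $K$ be the number of cycles of $\chi$. List first the light symbols at irregular times and one symbol from each cycle. Order the rest so that $\chi(i,c)$ precedes $(i,c)$ whenever it is defined. The chain rule and Fano's inequality, now conditional on $U_k^n$, give
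\[
I_{\mathrm L}\ge2\ell\Big(g-\frac Kn-\frac{4Q}n-O(1/\mu)\Big)-2g\ge2\ell\Big(g-\frac Kn\Big)-O(1).
\]
Thus \eqref{eq:light} implies $nq-K\le O(n\xi/\ell)$.

Call $(i,c)$ a \emph{start} if $c$ is the rightmost occurrence in a listed relator. There are $nq$ starts, and every cycle contains at least one. If $K_1$ cycles contain exactly one, then $K_1+2(K-K_1)\le nq$. Hence
\begin{equation}\label{eq:closed}
nq-K_1\le2(nq-K)=O(n\xi/\ell).
\end{equation}
Each of these $K_1$ cycles traverses its relator exactly once.

\emph{Step 6: Extracting the action.}
In this step, ``most'' means all but $O(n\xi/\ell)$. Fix $c\in\cC_0$. By \eqref{eq:closed}, $\chi(i,c)$ is defined for most $i$. For these $i$ we have $\varphi(i,c)=(j,\bar c)$ and $\varphi(j,\bar c)=(i,c)$, so the map $i\mapsto j$ is injective. Extend it to a permutation $\sigma_c$ of $[n]$, and put $\sigma_{\bar c}=\sigma_c^{-1}$. Then most $i$ satisfy $\varphi(i,c)=(\sigma_c(i),\bar c)$ for all $c\in\cC$. Since $Q=O(n/\ell)$, for most $i$
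\begin{equation}\label{eq:adm}
\text{every nonempty set }\{c:\sigma_c(i)=j\}\text{ is admissible.}
\end{equation}

Let each letter act as $\sigma_c$ for one label $c$ in its fiber. Admissible sets are unions of fibers, so every $\sigma_c$ agrees with the permutation $\lambda(c)$ at most times. By \eqref{eq:closed}, the product of the $\sigma_c$ along each relator fixes most times. Changing one factor in a product of permutations at $s$ points changes the product at $s$ points. Hence every relator \eqref{eq:relator} fixes most times.

Finally, let $s\in\Sigma$ act as $\mathsf t^{-1}\mathsf x_s$. For most $i$, we then have $\mathsf y_w(i)=\mathsf t(w(i))$ for all $w\in\mathcal K$. At such a time, $w$ fixes $i$ if and only if $\mathsf y_w(i)=\mathsf t(i)$. Applying \eqref{eq:adm} with $j=\mathsf t(i)$ shows that most times are accepted.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}
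Given $\mathsf M$ and $\Gamma$, compute the test and $\gamma$ from Theorem~\ref{thm:al}, and then the constants $C_1$ and $C_2$. Put $\xi=C_1+\Gamma+10$, and choose $\ell\ge\max\{N,\xi\}$ with $C_2\xi/\ell<\gamma$. Choose $m$ by Lemma~\ref{lem:code}. Output the instance of Section~\ref{sec:source} and the integer $r$ in \eqref{eq:r}.

If $\mathsf M$ halts, Section~\ref{sec:ach} gives the first claim. Conversely, suppose that a code for either problem meets its distortion constraint at a sum rate $R\le r+\Gamma$. Then $R\le2b+r_0+\ell$, and Lemma~\ref{lem:code} gives a strategy with $\val\le r_0+\xi$. By Lemma~\ref{lem:rigid}, some action has less than a fraction $\gamma$ of its points rejected. Hence $\mathsf M$ halts, which proves the second claim.\hfill$\blacksquare$

\begin{remark}
If the observations need not be conditionally independent, the remote sum rate is uncomputable even under Hamming distortion. Every value of $(Y_1,Y_2)$ has exactly $|\cA|^2$ reconstructions with $d_1=d_2=0$. Let the remote source be a uniformly chosen one of them. The expected Hamming distortion of $\hat x$ given the observations is then $1-(1-\max_kd_k(Y_k,\hat x_k))/|\cA|^2$. Both sum-rate bounds of Theorem~\ref{thm:main} therefore hold at the Hamming distortion level $1-(1-\Delta)/|\cA|^2$.
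\end{remark}

\section{Concluding Remarks}
We proved that the minimum sum rates of the two-encoder CEO and Berger--Tung problems cannot be computed from a description of the source. The codes in the halting case are simple: they add pairs of symbols, look up a row, and apply Slepian--Wolf coding. The undecidable part is whether a suitable pattern of pairs exists at some blocklength.

Our results do not exclude formulas with unbounded auxiliary alphabets, or solutions for particular sources such as binary ones. Corollary~\ref{cor:exp} shows that either the two-helper strong converse exponent is uncomputable or the exponential strong converse fails for some two-helper instance. We have not determined which of these occurs.

\end{document}
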